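# The exact price of selecting a histogram

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. — Nous déterminons le coût du choix d'une partition dans une collection arbitraire. Il est donné, avec la constante exacte, par une inégalité de Kraft portant sur les « formes » dyadiques des partitions. La même quantité fournit la pénalité minimale pour le maximum de vraisemblance.

ABSTRACT. — Risk bounds for model selection contain weights that satisfy Kraft's inequality over the models. We determine how much of this cost is real for an arbitrary collection of histogram models. Replace each cell of a partition by a largest dyadic box inside it, and call the result its *shape*. Kraft's inequality over shapes is sufficient for every density. If the cells are not too small, it is necessary for every estimator, with the same leading constant 1 for the Kullback–Leibler risk. It also identifies the minimal penalty for maximum likelihood. On the line, the price of a partition is essentially half the total variation of the logarithm of its bin width. We deduce exact minimax constants for irregular histograms and decision trees.

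## 1. Introduction

The nonasymptotic theory of model selection gives each model $m$ a weight $x_m$, with $\sum_m e^{-x_m}\le1$, applies a concentration inequality at level $e^{-x_m}$, and adds up the results. The weight then appears in the penalty and in the risk bound ([4], [5], [15]). Since it comes from a union bound, nothing in the argument shows that it must be paid. We settle this question for the leading example of Massart [15], the selection of a histogram.

### 1.1. Histogram selection via penalization

One observes $n\ge16$ independent variables $\xi_1,\dots,\xi_n$ with density $s$ with respect to the Lebesgue measure $\mu$ on $[0,1)^p$. The dimension $p$ is fixed. A *partition* $m$ consists of $|m|\le n$ boxes, that is, products of intervals $[a,b)$. For $p\ge2$ we require their volumes to be at least $1/n$.

Let $S_m$ be the set of densities that are constant on the cells of $m$. Let $s_m\in S_m$ be obtained by averaging $s$ on each cell, and let $\hat s_m$ be the histogram, which maximizes $L_t=\prod_i t(\xi_i)$ over $S_m$. We write $K$ for the Kullback–Leibler divergence, $\|\cdot\|$ for the $\mathbb L_2(\mu)$ norm, and $h^2(f,g)=\frac12\|\sqrt f-\sqrt g\|^2$.

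Given a countable collection $\mathcal M$ of partitions and $\mathrm{pen}:\mathcal M\to\mathbb R_+$, a *penalized histogram* is an estimator $\tilde s=\hat s_{\hat m}$ such that

$$\log L_{\tilde s}-n\,\mathrm{pen}(\hat m)\ \ge\ \sup_{m\in\mathcal M}\big[\log L_{\hat s_m}-n\,\mathrm{pen}(m)\big]-1. \tag{1}$$

Castellan's theorem ([10]; Theorem 3.2 of [15]) concerns partitions of $[0,1)$ built on a grid of $N\le n/\log^2n$ cells. With a penalty of order $(|m|+x_m)/n$, it bounds the Hellinger risk by a multiple of $\inf_m[K(s,s_m)+\mathrm{pen}(m)]$, under some conditions on $s$.

Its sharpness is discussed in [15] for two extreme collections. For regular partitions the weights are negligible. For all partitions with $D$ cells they have order $D\log(N/D)$, and a lower bound of this order comes from [7]. We ask what happens for any other collection, and with what constant.

### 1.2. Shapes

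The *core* $Q(I)$ of an interval $I$ is the leftmost of the longest dyadic intervals contained in $I$. Its length exceeds a quarter of that of $I$. The core of a box is the product of the cores of its sides. The *shape* of a partition is

$$\sigma(m)=\{Q(I):I\in m\}.$$

From now on, *weights* are numbers $x_\sigma\in[0,\infty]$, indexed by the distinct shapes occurring in $\mathcal M$, such that $\sum_\sigma e^{-x_\sigma}\le1$. Remainders are measured by

$$d_m=d_{\sigma(m)}=\begin{cases}|m| & \text{if } p=1,\\ |m|\log(|m|\log n)&\text{if } p\ge2.\end{cases}$$

Our lower bounds, and only those, use the size restriction of [15], without its grid.

**(A)** *Every cell of every $m\in\mathcal M$ has volume at least $(\log n)^2/n$.*

Up to factors $1+\varepsilon$ and remainders $C_\varepsilon d_m/n$, we prove the following.

- For any weights, one estimator has Kullback–Leibler risk at most $\inf_m[K(s,s_m)+x_{\sigma(m)}/n]$ at every density (Theorem 3.2).
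- For any estimator, there are weights such that its maximal risk on each $S_m$ is at least $x_{\sigma(m)}/n$ (Theorem 3.3).
- The penalty $x_{\sigma(m)}/n$ suffices for a Hellinger oracle inequality. Every penalty that does not overfit the uniform density dominates one of this form (Theorems 3.1 and 3.5).

We do not identify the constant in front of $d_m$, so we add nothing about Akaike's constant for poor collections. For $p\ge2$, the leading term can dominate the remainder only when $|m|=n^{o(1)}$.

### 1.3. A case example

For a partition of $[0,1)$ with successive lengths $\ell_1,\dots,\ell_D$, put

$$V(m)=\frac12\sum_{j<D}\Big|\log\frac{\ell_{j+1}}{\ell_j}\Big|-\frac12\log\frac{\ell_{\max}^2}{\ell_1\ell_D}
=\log\frac{\prod_j\ell_j}{\ell_{\max}\prod_{j<D}(\ell_j\wedge\ell_{j+1})}. \tag{2}$$

Section 4 shows that $V(m)$ takes the place of $D\log(N/D)$.

Consider, for instance, the partitions whose adjacent lengths differ by a factor of at most 2. On a logarithmic scale they are about as numerous as all partitions, yet a penalty linear in $D$ handles them. For the full collection with $D\ge3$ cells, the minimax risk is equivalent to $\lfloor (D-1)/2\rfloor\log(N/D)/n$ as $N/D\to\infty$. This is about half of what counting partitions suggests.

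### 1.4. Earlier work and the role of information inequalities

Castellan's conditions on $s$ can be removed at the cost of large constants ([16], Chapter 7), and the grid at the cost of logarithmic factors [3]. Penalties depending on the cell lengths appear in [19] and, for change points, in [21]. The latter uses $\sum_j\log(1/\ell_j)$, which is at least $D\log D$. Minimal penalties for particular Gaussian collections are computed in [8].

The orders $\log\log N$ and $D\log(N/D)$ for Gaussian step functions are given in [13], and the exact constant for sparse Gaussian means goes back to [12]. For general families of supports, the bounds of [1] match up to a logarithmic factor. Dyadic approximation of intervals is classical for scan statistics [2]. We know of no earlier characterization for a general collection of partitions, even up to constants.

Our upper bounds use Talagrand's inequality to show that all partitions of one shape together behave like one model of dimension $d_m$. We then follow the argument of [5] and [23] for penalized likelihood. For the exact constant we use a localized normalized maximum likelihood code [14] and progressive averaging ([11], [22]).

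Our lower bounds give each cell of a random partition an energy equal to the new information carried by its core. A draw from the posterior shows that the resulting density cannot be recovered. The use of such a draw is borrowed from work on all-or-nothing transitions [18] and on the spread lemma [17]. The closest antecedent of the counting principle is due to Barvinok and Samorodnitsky [6]: with independent logistic weights, the expected maximal weight in a rich family of sets is equivalent to the logarithm of its cardinality.

Throughout, $\varepsilon\in(0,1/2]$. The constants $c,C$ depend only on $p$, and $C_\varepsilon,n_\varepsilon$ only on $p$ and their index. They may change from line to line.

## 2. Concentration and information inequalities

We use three classical facts. The first is Bousquet's form of Talagrand's inequality [9]. Let $Z=\sup_g\sum_{i\le k}g(\xi_i)$, over a countable class of centered functions with $|g|\le1$ and $k\operatorname{Var}g\le v$. Then, for $\lambda\ge0$,

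$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le(v+2\mathbb EZ)(e^\lambda-\lambda-1). \tag{3}$$

Second, a VC-subgraph class with envelope $G$ satisfies

$$\mathbb E\sup_g\Big|\sum_{i\le k}\big(g(\xi_i)-\mathbb Eg(\xi_i)\big)\Big|\le C\sqrt{k\,\mathbb EG^2(\xi_1)}, \tag{4}$$

where $C$ depends only on the VC index ([20], Theorems 2.6.7 and 2.14.1). The third is the entropy inequality

$$\mathbb E_PF\le K(P,P')+\log\mathbb E_{P'}e^F. \tag{5}$$

Since $\mathcal M$ is countable and likelihoods are continuous in the heights, all our suprema reduce to countable ones.

### 2.1. Likelihood ratios over a shape

Fix a shape $\sigma=\{Q_1,\dots,Q_D\}$ and a sample size $k$ with $D/2\le k\le n$. In this subsection $L_t=t^{\otimes k}$. Let $\mathcal F_\sigma$ be the union of the $S_m$, $m\in\mathcal M$, of shape $\sigma$. For each $t\in\mathcal F_\sigma$ fix a representation $\sqrt t=\sum_jw_j\mathbb 1_{I_j}$ with $Q(I_j)=Q_j$.

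A nonempty set $\mathcal B\subset\mathcal F_\sigma$ is a *block* if there are functions $l\ge0$, $u>0$ and sets $W_1,\dots,W_D$ such that, for all $t\in\mathcal B$ and all $j$,

$$l\le t\le u,\qquad I_j\subset W_j,\qquad k\int_{W_j}(\sqrt u-\sqrt l)^2\le C_0 .$$

Here $C_0$ is a constant, depending only on $p$, which is fixed in the Appendix.

LEMMA 2.1. — *For a block, put $\bar u=u/\int u$. Then $kh^2(t,\bar u)\le CD$ for every $t\in\mathcal B$, and $Y=\sup_{t\in\mathcal B}L_t/L_{\bar u}$ satisfies $\int Y^2L_{\bar u}\le e^{CD}$.*

*Proof.* — The $W_j$ cover the cube, so $k\|\sqrt u-\sqrt l\|^2\le C_0D$. Hence $\kappa=\int u$ lies between $1$ and $(1+\sqrt{2C_0})^2$. Since $\sqrt{\bar u}$ is the projection of $\sqrt u$ on the unit ball, $\|\sqrt t-\sqrt{\bar u}\|\le\|\sqrt t-\sqrt u\|$. This gives the first claim.

Let the sample have density $\bar u$, and put $\nu(g)=\sum_{i\le k}(g(\xi_i)-\int g\bar u)$. As $\log y\le y-1$,

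$$\log Y\le\sup_t\nu(t/\bar u)=\kappa Z,\qquad Z=\sup_{t\in\mathcal B}\nu(t/u-1).$$

Write $t/u-1=\sum_j\mathbb 1_{I_j}(w_j^2/u-1)$. The subgraph of the $j$-th term is a fixed Boolean combination of a box, a member of a nested family and a fixed set. These terms therefore form a VC-subgraph class with index depending only on $p$. Their envelope $G_j=(1-l/u)\mathbb 1_{W_j}$ satisfies $k\int G_j^2\bar u\le4C_0$, so $\mathbb EZ\le CD$ by (4).

Moreover $t/u-1$ takes values in $[-1,0]$ and has variance at most $4C_0D/k$. Apply (3) with $\lambda=2\kappa$. □

The following covering property is proved in the Appendix.

LEMMA 2.2. — *For every density $f$, the set $\mathcal F_\sigma$ is a countable union of blocks such that, for any $t_{\mathcal B}\in\mathcal B$ and $0<\beta\le1/3$,*

$$\sum_{\mathcal B}e^{-\beta kh^2(f,t_{\mathcal B})}\le\beta^{-Cd_\sigma}.$$

PROPOSITION 2.3. — *There is a constant $C_1$ such that, for all densities $f,s$ and all $0<\beta\le1/3$,*

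$$\int\sup_{t\in\mathcal F_\sigma}L_t\,e^{-\beta kh^2(f,t)}\le\beta^{-C_1d_\sigma}, \tag{6}$$

$$\mathbb E_s\sup_{t\in\mathcal F_\sigma}(L_t/L_s)^{1-\beta}e^{\beta kh^2(s,t)/2}\le\beta^{-C_1d_\sigma}. \tag{7}$$

*Proof.* — On a block, Lemma 2.1 gives $\int\sup_{\mathcal B}L_t\le e^{CD}$ and $kh^2(f,t)\ge kh^2(f,t_{\mathcal B})/2-CD$. Summing over blocks, with $\beta/2$ in Lemma 2.2, gives (6).

Put $q=(1-\beta)/(1-2\beta)\le2$. By Hölder's inequality,

$$\int L_s^\beta(YL_{\bar u})^{1-\beta}\le\Big(\int\sqrt{L_sL_{\bar u}}\Big)^{2\beta}\Big(\int Y^qL_{\bar u}\Big)^{1-2\beta}\le e^{CD-2\beta kh^2(s,\bar u)}.$$

On the block, $kh^2(s,t)/2\le kh^2(s,\bar u)+CD$. Its contribution to (7) is thus at most $e^{CD-\beta kh^2(s,\bar u)}$, and hence at most $e^{CD-\beta kh^2(s,t_{\mathcal B})/2}$. Sum using Lemma 2.2 with $f=s$. □

### 2.2. Hiding a random partition

Put $\varphi_I=\mathbb 1_I/\sqrt{\mu(I)}$. These functions are orthonormal within one partition, but far from orthogonal across partitions. The next lemma replaces Bessel's inequality.

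LEMMA 2.4. — *Let $J(g)$ be the set of cores of the boxes $I$ with $\mu(I)\ge1/n$ and $|\langle g,\varphi_I\rangle|\ge1$. Then $|J(g)|\le B\|g\|^2$, where $B=C(\log n)^{p-1}\ge1$.*

*Proof.* — Let $g^*(x)$ be the supremum of the averages of $|g|$ over boxes containing $x$. The Hardy–Littlewood inequality, applied in each coordinate, gives $\|g^*\|\le C\|g\|$. If $x\in Q\in J(g)$, then $1/\mu(Q)\le4^pg^*(x)^2$.

There are at most $(3+\log_2n)^{p-1}$ choices for the last $p-1$ side lengths of $Q$. Once they are fixed, the cores containing $x$ have distinct dyadic volumes. Therefore

$$\sum_{Q\in J(g)}\frac{\mathbb 1_Q(x)}{\mu(Q)}\le C(\log n)^{p-1}g^*(x)^2 .$$

Integrate over $x$. □

We write $\mathcal I$ for mutual information. By Taylor's formula, densities with values in $[1-\eta,1+\eta]$ satisfy

$$\frac{\|f-g\|^2}{2(1+\eta)}\le K(f,g)\le\frac{\|f-g\|^2}{2(1-\eta)}. \tag{8}$$

PROPOSITION 2.5. — *Let $0<\delta\le1/4$ and $n\ge n_\delta$. Let $\omega$ be a random partition whose values satisfy (A) and have distinct shapes. Denote its law by $\rho$ and its entropy by $\mathsf H$, and put $\mathsf D=\mathbb Ed_\omega$. There are densities $t_\omega\in S_\omega$ with*

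$$\|t_\omega-1\|_\infty\le\delta,\qquad n\|t_\omega-1\|^2\le2\log\frac1{\rho(\omega)}, \tag{9}$$

*and the following property. If $X$ is an $n$-sample from $t_\omega$, and $\omega'$ is drawn from the posterior law of $\omega$ given $X$, then*

$$\min\Big\{\mathcal I(\omega;X),\ \frac n4\,\mathbb E\|t_\omega-t_{\omega'}\|^2\Big\}\ge(1-\delta)\mathsf H-C_\delta\mathsf D. \tag{10}$$

*Proof.* — Let $\alpha\in(0,\delta]$ be chosen later, and put $\Lambda=\log(2B/\alpha^2)$.

*Step 1: sharing the entropy among the cells.* Order the $M\le(8n)^p$ possible cores. Let $\pi_Q$ be the probability that $Q\in\sigma(\omega)$, given which of the earlier cores belong to $\sigma(\omega)$. Define

$$a_Q=\mathbb 1_{Q\in\sigma(\omega)}\big(\log(\pi_Q^{-1}\wedge M)-\Lambda\big)_+,\qquad T=\mathbb E\sum_Qa_Q .$$

Writing $\rho(\omega)$ as a product of conditional probabilities shows that $\sum_Qa_Q\le\log(1/\rho(\omega))$.

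A Bernoulli variable of mean $\pi$ has entropy at most $\pi\log(1/\pi)+\pi$, hence at most $\pi\log(\pi^{-1}\wedge M)+\pi+1/M$. The chain rule gives

$$\mathsf H\ge T\ge\mathsf H-1-(1+\Lambda)\mathbb E|\omega|\ge\mathsf H-C_\alpha\mathsf D. \tag{11}$$

Each $e^{a_Q}$ has conditional mean at most $1+e^{-\Lambda}$. So, for every fixed set $J$ of cores,

$$\log\mathbb E\exp\sum_{Q\in J}a_Q\le e^{-\Lambda}|J|. \tag{12}$$

*Step 2: the densities.* For $I\in\omega$ put $\theta_I=\pm\sqrt{2(1-\alpha)a_{Q(I)}}$, and let

$$f=\sum_{I\in\omega}\theta_I\varphi_I,\qquad g=f-\int f,\qquad t_\omega=1+g/\sqrt n .$$

Choose each sign opposite to that of the current partial sum of the $\theta_I\sqrt{\mu(I)}$. Then $(\int f)^2\le\max_I\theta_I^2\mu(I)\le C\max_Qa_Q\mu(Q)$. Since $\mathbb Ea_Q^2\le2\mathbb E(e^{a_Q}-1)\le2$ and $\sum_Q\mu(Q)^2\le2^p$, we get $\mathbb E(\int f)^2\le C$.

By (A), $\|f\|_\infty/\sqrt n\le\eta/2$ with $\eta=2\sqrt{2\log M}/\log n$. We take $n$ so large that $4\eta\le\alpha^2$. Then $\|t_\omega-1\|_\infty\le\eta$ and (9) holds. By (8),

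$$\mathcal I(\omega;X)\le n\mathbb EK(t_\omega,1)\le(1-\alpha)T+2\eta T. \tag{13}$$

*Step 3: what the posterior draw recovers.* Let $g'$ be the function attached to $\omega'$. Put

$$T_1=\mathbb E\sum_{Q\in J(g')}a_Q(\omega),\qquad v=\sum_{I\in\omega:\ Q(I)\notin J(g')}\theta_I\varphi_I,\qquad\Delta=\sqrt{T\mathsf D}.$$

Thus $\mathbb E\|v\|^2=2(1-\alpha)(T-T_1)$. Apply (5) to the joint law of $(\omega,\omega')$ and the product of its marginals. By (12) and Lemma 2.4,

$$T_1\le\mathcal I(\omega;\omega')+e^{-\Lambda}\mathbb E|J(g')|\le\mathcal I(\omega;\omega')+\alpha^2T. \tag{14}$$

*Step 4: what it misses.* By the Cauchy–Schwarz inequality, $\mathbb E\sum_I|\theta_I|\le\sqrt2\,\Delta$. The definition of $J(g')$ gives $|\langle v,g'\rangle|\le\sum_I|\theta_I|$. Also $\langle v,g\rangle\ge\|v\|^2-|\int f|\,\|f\|$. Hence

$$\mathbb E|\langle v,g'\rangle|\le C\Delta,\qquad\mathbb E\langle v,g-g'\rangle\ge\mathbb E\|v\|^2-C\Delta. \tag{15}$$

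Given $\omega'$ alone, $X$ is an $n$-sample from $t_{\omega'}$. Applying (5) conditionally on $(\omega,\omega')$, we obtain

$$\mathcal I(\omega;X\mid\omega')\ge\mathbb E\Big[\frac1{\sqrt n}\sum_iv(\xi_i)-n\log\int t_{\omega'}e^{v/\sqrt n}\Big].$$

The first term in the bracket differs from $\sqrt n\int vt_\omega$ by at most

$$\sum_{I\in\omega}|\theta_I|\,\Big|\frac1{\sqrt n}\sum_i\Big(\varphi_I(\xi_i)-\int\varphi_It_\omega\Big)\Big|.$$

This bound does not involve $\omega'$. Conditioning on $\omega$ shows that its mean is at most $C\Delta$. Since $|v|/\sqrt n\le\eta/2$, the logarithmic term is at most $\sqrt n\int vt_{\omega'}+(\frac12+\eta)\|v\|^2$. With (15), this gives

$$\mathcal I(\omega;X\mid\omega')\ge(1-\alpha)(T-T_1)-2\eta T-C\Delta. \tag{16}$$

*Step 5: conclusion.* Since $\omega$ and $\omega'$ are independent given $X$,

$$\mathcal I(\omega;X)=\mathcal I(\omega;\omega')+\mathcal I(\omega;X\mid\omega').$$

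Combining (13), (14) and (16) yields $T_1\le(1-\alpha)T_1+2\alpha^2T+C\Delta$. As $\Delta\le\alpha^2T+\alpha^{-2}\mathsf D$, it follows that

$$T_1\le C\alpha T+C\alpha^{-3}\mathsf D .$$

Now $\langle g,g'\rangle=\langle v,g'\rangle+\langle f-v,g'\rangle$ and $\mathbb E\|f-v\|^2\le2T_1$. Therefore

$$\tfrac14\mathbb E\|g-g'\|^2=\tfrac12\mathbb E\|g\|^2-\tfrac12\mathbb E\langle g,g'\rangle\ge(1-\alpha)T-C-C\Delta-\sqrt{TT_1}.$$

This quantity and the right side of (16) are both at least $(1-C\sqrt\alpha)T-C_\alpha\mathsf D$. Choose $\alpha$ with $C\sqrt\alpha\le\delta$ and use (11). □

## 3. The price of a collection of partitions

### 3.1. Two model selection results

THEOREM 3.1. — *Let $(x_\sigma)$ be weights, and assume that*

$$n\,\mathrm{pen}(m)\ge(1+\varepsilon)x_{\sigma(m)}+C_\varepsilon d_m\quad\text{for all }m\in\mathcal M.$$

*Then, for every density $s$, the penalized histogram satisfies*

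$$\mathbb Eh^2(s,\tilde s)\le\frac2\varepsilon\inf_{m\in\mathcal M}\Big[K(s,s_m)+\mathrm{pen}(m)+\frac1n\Big].$$

*Proof.* — Take $\beta=\varepsilon/(1+\varepsilon)$ and $C_\varepsilon=(1+\varepsilon)C_1\log(1/\beta)$. Multiply (7) by $e^{-x_\sigma}\beta^{C_1d_\sigma}$ and sum over shapes. This shows that the supremum in (1) is almost surely finite, and that

$$\mathbb E\exp\Big\{(1-\beta)\Big[\log\frac{L_{\tilde s}}{L_s}-n\,\mathrm{pen}(\hat m)\Big]+\frac{\beta n}2h^2(s,\tilde s)\Big\}\le1.$$

By (1), the bracket is at least $\log(L_{s_m}/L_s)-n\,\mathrm{pen}(m)-1$ for every $m$. Jensen's inequality concludes the proof. □

To reach the exact constant in the risk we use a mixture, which is no longer a histogram.

THEOREM 3.2. — *For any weights there is an estimator $s^*$ such that, for every density $s$,*

$$\mathbb EK(s,s^*)\le(1+\varepsilon)\inf_{m\in\mathcal M}\Big[K(s,s_m)+\frac{x_{\sigma(m)}+C_\varepsilon d_m}n\Big].$$

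*Proof.* — Put $\alpha=\varepsilon/3$, $n_1=\lceil\alpha n\rceil$ and $k=n+1-n_1\ge(1-\alpha)n$. Write $b_m=nK(s,s_m)+x_{\sigma(m)}+d_m$.

Apply the preceding proof, with $\varepsilon=1/2$, to the first $n_1$ observations and the partitions with $|m|\le2n_1$. It yields a density $f$ with $\mathbb Eh^2(s,f)\le Cb_m/n_1$ for these partitions. (Take $f=1$ if there are none.) For the other partitions the same bound is trivial. Since $2h^2\le K$, there is $C_2\ge1$ such that

$$n\,\mathbb Eh^2(f,s_m)\le C_2b_m/\alpha\quad\text{for all }m.$$

Let $\beta=\alpha^2/C_2$. Let $q$ be the probability density on samples of size $k$ proportional to

$$\sum_\sigma e^{-x_\sigma}\beta^{C_1d_\sigma}\sup_{t\in\mathcal F_\sigma}t^{\otimes k}e^{-\beta kh^2(f,t)} .$$

By (6), this function has integral at most 1. Keeping only the term $t=s_m$, we find

$$\mathbb EK(s^{\otimes k},q)\le kK(s,s_m)+x_{\sigma(m)}+C_1d_m\log(1/\beta)+\alpha b_m .$$

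Define $s^*$ as the average of the successive conditional densities of $q$:

$$s^*=\frac1k\sum_{j=0}^{k-1}q(\,\cdot\mid\xi_{n_1+1},\dots,\xi_{n_1+j}).$$

By convexity and the chain rule, $\mathbb EK(s,s^*)\le k^{-1}\mathbb EK(s^{\otimes k},q)$. Finally, $(1+\alpha)/(1-\alpha)\le1+\varepsilon$. □

### 3.2. The weights are necessary

THEOREM 3.3. — *Assume (A) and $n\ge n_\varepsilon$. Let $\hat s$ be any density estimator, let the loss $\ell$ be $K$ or $4h^2$, and put $r_m=n\sup_{s\in S_m}\mathbb E_s\ell(s,\hat s)$. Then there are weights such that*

$$x_{\sigma(m)}\le(1+\varepsilon)r_m+C_\varepsilon d_m\quad\text{for all }m\in\mathcal M.$$

*Moreover, $r_m\ge c(|m|-1)$.*

*Proof.* — Under (A) there are finitely many shapes. Let $r_\sigma$ be the infimum of $r_m$ over the partitions of shape $\sigma$. Shapes with $r_\sigma=\infty$ receive an infinite weight. For each of the others choose a partition with $r_m\le r_\sigma+1$. Let $\rho$ be any law on the chosen partitions, and apply Proposition 2.5.

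The Bayes estimator for $K$ is the posterior mean $\bar t$, and $\mathbb E\|t_\omega-\bar t\|^2=\frac12\mathbb E\|t_\omega-t_{\omega'}\|^2$. Similarly,

$$\mathbb E\|\sqrt{t_\omega}-\sqrt{\hat s}\|^2\ge\tfrac12\mathbb E\|\sqrt{t_\omega}-\sqrt{t_{\omega'}}\|^2 .$$

By (8)–(10) we obtain, for either loss,

$$\mathbb Er_\omega\ge\frac{n\,\mathbb E\|t_\omega-t_{\omega'}\|^2}{4(1+\delta)}\ge\frac{1-\delta}{1+\delta}\,\mathsf H-C_\delta\mathsf D .$$

Take $\delta=\varepsilon/3$ and $x_\sigma=(1+\varepsilon)r_\sigma+C_\varepsilon d_\sigma$. For $C_\varepsilon$ large enough, $\mathsf H\le\mathbb Ex_{\sigma(\omega)}$ for every $\rho$. When $\rho$ is proportional to $e^{-x_\sigma}$, this says that $\log\sum_\sigma e^{-x_\sigma}\le0$.

For the last claim, form $\lfloor|m|/2\rfloor$ pairs of cells. To each pair attach a function $\psi$ of mean zero and norm one, constant on its two cells and zero elsewhere. Apply Assouad's lemma to the densities $1+\frac14n^{-1/2}\sum\pm\psi$, which lie between $1/2$ and $3/2$ by (A). □

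Let $H(\mathcal M)$ be the logarithm of the number of shapes in $\mathcal M$. Let $\mathcal R_n(\mathcal M)$ be the minimax Kullback–Leibler risk over $\bigcup_{m\in\mathcal M}S_m$.

COROLLARY 3.4. — *Under (A), for $n\ge n_\varepsilon$,*

$$\big|n\mathcal R_n(\mathcal M)-H(\mathcal M)\big|\le\varepsilon H(\mathcal M)+C_\varepsilon\max_{m\in\mathcal M}d_m .$$

*Proof.* — Use constant weights in Theorem 3.2. In Theorem 3.3, some weight is at least $H(\mathcal M)$. □

REMARK 1. — For $p=1$ the remainder $d_m$ is at most $C(r_m+1)$. Our results therefore describe the attainable bounds up to universal constants for every collection satisfying (A), rich or not.

In particular, suppose that some estimator mimics the oracle, in the sense that $\mathbb Eh^2\le A|m|/n$ on each $S_m$. Then Theorem 3.1 applies to the penalty $C(A+1)|m|/n$. Thus a penalty linear in the dimension succeeds whenever any method does. This happens exactly when the number of shapes with $D$ cells is $e^{O(D)}$.

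### 3.3. The minimal penalty

THEOREM 3.5. — *Assume (A) and $n\ge n_\varepsilon$. For any nonnegative penalty, let $\mathrm{pen}(\sigma)$ be its infimum over the partitions of shape $\sigma$. If the sample is uniform, then*

$$n\,\mathbb Eh^2(1,\tilde s)\ge c\,\log\sum_\sigma\exp\big[-(1+\varepsilon)\,n\,\mathrm{pen}(\sigma)-C_\varepsilon d_\sigma\big].$$

Thus a risk at most $A/n$ at the uniform density forces the numbers $(1+\varepsilon)n\,\mathrm{pen}(\sigma)+C_\varepsilon d_\sigma+A/c$ to be weights. This is the converse of Theorem 3.1.

*Proof.* — Let $P_0$ be the law of the uniform sample. Consider a family of $e^{\mathsf H}$ partitions with distinct shapes and a common value $d$ of $d_m$. We first show that

$$\mathbb E_0\max_m\log L_{\hat s_m}\ge(1-19\sqrt\delta)\mathsf H-C_\delta d. \tag{17}$$

Apply Proposition 2.5 to the uniform law on this family, and let $\bar P$ be the law of $X$. By (8) and (9), both $nK(t_\omega,1)$ and $nK(1,t_\omega)$ are at most $(1+2\delta)\mathsf H$. Hence

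$$K(\bar P,P_0)=n\mathbb EK(t_\omega,1)-\mathcal I(\omega;X)\le3\delta\mathsf H+C_\delta d .$$

Under $P_0$, the variable $Z=\max_\omega[\log L_{t_\omega}+nK(1,t_\omega)]$ is the supremum of a centered empirical process. Inequality (3) applies to it with $v=4\mathsf H$. Also $\mathbb E_0Z\le3\mathsf H$, because $\mathbb E_0\sum_\omega L_{t_\omega}=e^{\mathsf H}$. By (3) and (5) with $\lambda=\sqrt\delta$,

$$\mathbb E_{\bar P}Z\le\mathbb E_0Z+13\sqrt\delta\,\mathsf H+C_\delta d .$$

On the other hand, $\mathbb E\|t_\omega-1\|^2\ge\frac12\mathbb E\|t_\omega-t_{\omega'}\|^2$. So (8) and (10) give

$$\mathbb E_{\bar P}Z\ge n\mathbb E\big[K(t_\omega,1)+K(1,t_\omega)\big]\ge(2-4\delta)\mathsf H-C_\delta d .$$

Since $\max_m\log L_{\hat s_m}\ge Z-(1+2\delta)\mathsf H$, we get (17).

Now put $\Gamma=\mathbb E_0\log L_{\tilde s}$. For integers $D,j\ge1$, let $e^{\mathsf H_{D,j}}$ be the number of shapes with $D$ cells and $j-1\le n\,\mathrm{pen}(\sigma)<j$. Represent each of them by a partition with $n\,\mathrm{pen}(m)<j$. By (1) and (17), with $\delta$ small enough,

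$$\mathsf H_{D,j}\le(1+\varepsilon/2)(\Gamma+j+1+C_\delta d).$$

Sum over $j$ and $D$, recalling that $d\ge D$. For $C_\varepsilon$ large enough, the logarithm in the statement is at most $(1+\varepsilon/2)(\Gamma-1)$.

It remains to bound $\Gamma$. Each cell lies in the sevenfold dilate of its core. By (A), Bernstein's inequality and a union bound over cores, all the histograms are at most $2\cdot7^p$, except on an event of probability at most $n^{-2}$. Outside this event,

$$\log L_{\tilde s}=nK(\tilde s,1)\le n\|\tilde s-1\|^2\le Cnh^2(1,\tilde s).$$

On it, $\log L_{\tilde s}\le n\log n$. Hence $\Gamma-1\le Cn\mathbb E_0h^2(1,\tilde s)$. □

## 4. Computing the weights

In this section all endpoints are rational, so that the collections are countable.

### 4.1. Partitions into intervals

Let $p=1$. Besides $V(m)$, defined in (2), put

$$U(m)=\sum_{j<D}\log\big(1+|\log(\ell_{j+1}/\ell_j)|\big).$$

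If $j^*$ is the index of a longest cell, then (2) can be written

$$V(m)=\sum_{j<j^*}\log_+\frac{\ell_j}{\ell_{j+1}}+\sum_{j^*\le j<D}\log_+\frac{\ell_{j+1}}{\ell_j}. \tag{18}$$

Let $\mathcal N(m)$ be the set of partitions with $D$ cells whose lengths satisfy $\ell_j/2\le\ell_j'\le2\ell_j$.

PROPOSITION 4.1. — *There are weights on the collection of all partitions such that*

$$x_{\sigma(m)}\le V(m)+2U(m)+C|m|.$$

*Moreover, $H(\mathcal N(m))\ge V(m)-C|m|$ for every $m$.*

*Proof.* — Let $q=(q_1,\dots,q_D)$ be the lengths of the cores. Replacing the $\ell_j$ by the $q_j$ changes $V$ and $U$ by at most $CD$.

Fix $q$. The first and last cores have at most three positions each. Consecutive cores are less than $3(q_j+q_{j+1})$ apart. So, given $Q_j$, there are at most $7\max(1,q_j/q_{j+1})$ positions for $Q_{j+1}$. Proceeding from both ends towards a longest core, we find at most $7^De^{V(q)}$ shapes, by (18).

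The sequence $q$ is determined by its successive ratios, which are powers of 2, and by its maximum, which exceeds $1/(4D)$. Hence $\sum_qe^{-2U(q)}\le C^D$. This proves the first claim.

For the second we compare volumes in the space of breakpoints. We may use the coordinates $(\ell'_j)_{j\ne j^*}$, since this change of variables preserves volume. Write $\ell_j'=\ell_j(1+z_j)$ with $|z_j|\le1/2$. Whatever the $|z_j|$, some choice of signs gives $|\sum_{j\neq j^*}\ell_jz_j|\le\ell_{j^*}/2$. The admissible breakpoints therefore fill a volume at least $2^{1-D}\prod_{j\ne j^*}\ell_j$.

One shape accounts for a volume at most

$$\prod_{j<D}3(q_j\wedge q_{j+1})\le\prod_{j<D}6(\ell_j\wedge\ell_{j+1}).$$

The shape is locally constant almost everywhere, so rational breakpoints realize every shape of positive volume. By (2), there are at least $12^{1-D}e^{V(m)}$ such shapes. □

Theorem 3.2 now gives a single estimator such that, for every density,

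$$\mathbb EK(s,s^*)\le(1+\varepsilon)\inf_m\Big[K(s,s_m)+\frac{V(m)+2U(m)+C_\varepsilon|m|}n\Big].$$

Conversely, suppose that $\mathcal N(m)$ satisfies (A). By Corollary 3.4, even an estimator that knows every bin width within a factor 2 has maximal risk at least $[(1-\varepsilon)V(m)-C_\varepsilon|m|]/n$.

The term $U$ is secondary. With $b=\log(\ell_{\max}^2/(\ell_1\ell_D))$, concavity gives

$$U(m)\le\varepsilon V(m)+C_\varepsilon D+D\log(1+b/D).$$

Under (A), the last term is $O(D)$ as soon as $D\ge\log n$. The case $D=2$ below shows that it cannot always be dropped.

REMARK 2. — Theorem 3.1 applies, with no minimal bin width, to

$$n\,\mathrm{pen}(m)=\Big(\frac12+\varepsilon\Big)\sum_{j<D}\Big|\log\frac{\ell_{j+1}}{\ell_j}\Big|+C_\varepsilon D .$$

This penalty is additive over pairs of adjacent cells. On a grid of $N$ cells, dynamic programming computes the selected histogram in $O(N^3)$ operations.

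COROLLARY 4.2. — *Let $\mathcal M_{N,D}$ be the set of partitions into $D$ intervals built on the regular grid with $N\le n/\log^2n$ cells. As $N/D\to\infty$,*

$$n\mathcal R_n(\mathcal M_{N,D})\sim\begin{cases}\log\log N&\text{if }D=2,\\ \lfloor (D-1)/2\rfloor\,\log(N/D)&\text{if }D\ge3.\end{cases}$$

*Proof.* — By Corollary 3.4 it suffices to count shapes. For $D=2$, the number of possible pairs $(q_1,q_2)$ has order $\log N$, and each pair gives a bounded number of shapes.

Let $D\ge3$ and $r=\lfloor(D-1)/2\rfloor$. Group the nonzero terms of (18) into maximal runs along which the lengths strictly decrease in the direction of $j^*$. These runs involve disjoint sets of at least two cells, none equal to the $j^*$-th, so there are at most $r$ of them.

A run starting from a cell of length $\ell$ contributes at most $\log(N\ell)$. By concavity, $V\le r\log(eN/r)$, and likewise $U\le2D\log(1+\log(N/D))$. Proposition 4.1 gives $H(\mathcal M_{N,D})\le(1+o(1))\,r\log(N/D)$.

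Conversely, choose $r$ grid cells of even rank between $4$ and $N-1$. With the intervals of their complement, they form a partition into $2r+1$ cells. If $D$ is even, also split off the first grid cell. This gives at least $((N/2-2)/r)^r$ distinct shapes. □

### 4.2. Decision trees

Let $\mathcal T_D$ be the set of partitions of $[0,1)^p$ that satisfy (A) and result from $D-1$ successive cuts, each splitting one cell orthogonally to an axis.

COROLLARY 4.3. — *If $D\ge3$ and $\log D=o(\log n)$, then, in every fixed dimension,*

$$\mathcal R_n(\mathcal T_D)\sim\Big\lfloor\frac{D-1}2\Big\rfloor\frac{\log n}n .$$

*Proof.* — Here $d_m=o(D\log n)$, so again we count shapes. The preceding construction, along one axis, gives the lower bound.

For the upper bound, fix the tree, the direction of each cut and the side lengths of the cores. There are $e^{O(D\log\log n)}$ choices.

For each axis, form a graph whose vertices are the two ends $0,1$ and the cuts orthogonal to that axis. Each cell is an edge joining the two vertices that bound it. Its length is the corresponding side length of its core. Order the edges by increasing length, breaking ties by a fixed rule.

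For a cut $a$, let $q(a)$ be the length of its first incident edge, and let $a'$ be the other end of that edge. Record the position of $a$ to precision $q(a)$. The positions of $a$ and $a'$ differ by less than $4q(a)$, and $q(a')\le q(a)$ if $a'$ is a cut. So the record of $a$ has boundedly many values if $a'$ is an end, or once the record of $a'$ is known.

Following the arrows $a\mapsto a'$ leads either to an end or to two cuts pointing at each other. Such pairs are disjoint, so there are at most $\lfloor(D-1)/2\rfloor$ of them over all axes. Each needs one free record, with at most $4n$ values. Finally, the records leave boundedly many positions for each core. Therefore

$$H(\mathcal T_D)\le\lfloor(D-1)/2\rfloor\log n+O(D\log\log n).\qquad\square$$

## 5. Appendix

We prove Lemma 2.2, ignoring null sets.

### 5.1. Blocks in dimension one

Number the cores from left to right. Let $q_j$ be their lengths and put $\delta_j=(kq_j)^{-1/2}$. The breakpoint $b_j$ between $I_j$ and $I_{j+1}$ lies in a fixed closed interval $G_j$, situated between $Q_j$ and $Q_{j+1}$, of length at most $3(q_j\wedge q_{j+1})$. To $t\in\mathcal F_\sigma$ attach

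$$i_j=\lfloor w_j/\delta_j\rfloor,\qquad \bar w_j=i_j\delta_j,\qquad\lambda_j=k(\bar w_j-\bar w_{j+1})^2,\qquad i_j'=\lfloor\lambda_jb_j\rfloor .$$

We claim that each nonempty class with given $(i,i')$ is a block. In such a class, $b_j$ lies in a window $A_j\subset G_j$ with $\lambda_j\mu(A_j)\le1$. The complement of the windows consists of intervals $E_j\subset I_j$.

On $E_j$ take $\sqrt l=\bar w_j$ and $\sqrt u=\bar w_j+\delta_j$. On $A_j$ take

$$\sqrt l=\bar w_j\wedge\bar w_{j+1},\qquad\sqrt u=(\bar w_j\vee\bar w_{j+1})+(\delta_j\vee\delta_{j+1}).$$

The integral of $k(\sqrt u-\sqrt l)^2$ is at most $4$ on $E_j$ and at most $(1+\sqrt3)^2<8$ on $A_j$. The claim follows with $W_j=A_{j-1}\cup E_j\cup A_j$, where $A_0=A_D=\emptyset$, provided that $C_0\ge20$.

Let $\phi$ be the step function with heights $\bar w_j$ and the breakpoints of $t_{\mathcal B}$. Then $k\|\phi-\sqrt{t_{\mathcal B}}\|^2\le4D$, so that

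$$kh^2(f,t_{\mathcal B})\ge\tfrac k4\|\sqrt f-\phi\|^2-2D .$$

If $c_j\delta_j$ is the mean of $\sqrt f$ on $Q_j$, then $k\int_{Q_j}(\sqrt f-\phi)^2\ge(i_j-c_j)^2$.

Now fix $i$. Let $b_j^*\in G_j$ be a breakpoint minimizing the distance between $\phi$ and $\sqrt f$ on $G_j$. By the triangle inequality,

$$k\int_{G_j}(\sqrt f-\phi)^2\ge\tfrac14\lambda_j|b_j-b_j^*|\ge\tfrac14\big(|i'_j-\lfloor\lambda_jb_j^*\rfloor|-1\big).$$

Summing first over $i'$ and then over $i$ bounds the series of Lemma 2.2 by $(C/\beta)^{2D}\le\beta^{-CD}$. □

### 5.2. Blocks in higher dimension

Choose $t_0\in\mathcal F_\sigma$ minimizing $kh^2(f,\cdot)$ up to 1, with cells $I_j^0$ and heights $w_j^0$. For $y=1,2,4,\dots$, consider the shell

$$y/2<k\|\sqrt t-\sqrt{t_0}\|^2\le y,$$

with no lower constraint when $y=1$. On it, $kh^2(f,t)\ge(y-8)/16$. It suffices to split each shell into at most $(CDy\log n)^{CD}$ blocks, since

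$$\sum_y(CDy\log n)^{CD}e^{-\beta(y-8)/16}\le\beta^{-Cd_\sigma}.$$

On each axis, let $\mathcal Z$ be the set of endpoints of the sides of the $I_j^0$ and of the $Q_j$. Form a grid from $\mathcal Z$ and those points $z\pm n^{-4}(1+1/y)^r$, with $z\in\mathcal Z$ and $r\ge0$ an integer, that lie in $[0,1]$. It has at most $CDy\log n$ points. Its mesh at a point $e$ is at most $\operatorname{dist}(e,\mathcal Z)/y+n^{-4}$.

Round each $I_j$ inwards and outwards to the grid, obtaining $I_j^-\subset I_j\subset I_j^+$. Note that $\mu(I_j^+)\le C\mu(Q_j)$. Put $\delta_j=(Dk\mu(Q_j))^{-1/2}$, and classify $t$ by the $I_j^\pm$ and the $\lfloor w_j/\delta_j\rfloor$. Since $k\mu(Q_j)(w_j-w_j^0)^2\le y$, the number of classes is as required. It remains to show that each class is a block.

Let $A$ and $A^0$ be the sides of $I_j$ and $I_i^0$ on one axis. Rounding an endpoint of $A$ changes $A\cap A^0$ only if that endpoint is interior to $A^0$. In that case the closure of $A\cap A^0$ meets $\mathcal Z$: it contains an endpoint of $A^0$ or, if $A\subset A^0$, an endpoint of the core. The change in length is thus at most $|A\cap A^0|/y+n^{-4}$. Multiplying over the axes,

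$$\mu\big((I_j^+\setminus I_j^-)\cap I_i^0\big)\le C\big(\mu(I_j\cap I_i^0)/y+n^{-4}\big). \tag{19}$$

Fix one member $t$ of the class. On $I_j^-$, put $\gamma=w_j$ and $\tau=\delta_j$. At a point $x\in I_i^0$ lying in no $I_j^-$, put

$$\gamma(x)=w_i^0,\qquad\tau(x)=\max\big\{|w_j-w_i^0|+\delta_j:\ x\in I_j^+\big\}.$$

Every member of the class lies between $l=(\gamma-\tau)_+^2$ and $u=(\gamma+\tau)^2>0$. All squared heights are at most $n$, because the cells have volume at least $1/n$. By (19), and since $k,D\le n$,

$$k\|\tau\|^2\le Ck\sum_j\delta_j^2\mu(Q_j)+\frac{Ck}y\|\sqrt t-\sqrt{t_0}\|^2+CkD^2n^{-3}\le C .$$

The class is therefore a block, with every $W_j$ equal to the whole cube, once $C_0$ is large enough. □
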